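# Exponential Tracking in MRAC of Matched Plants with Parameters of Bounded p-Variation: No Excitation & No Knowledge of the Control Input Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—The I-DREM model reference adaptive control (MRAC) theorem needs an initially exciting regressor and constant plant parameters. An event-triggered adaptation loop is proposed that gives exponential tracking without either hypothesis. The state is measured and the plant is matched. Its parameters and inverse input gain are bounded, and the parameters have uniformly bounded $p$-variation on unit intervals. None of these bounds is known, and fast drift, infinitely many jumps and reversals of the control direction are allowed. Without noise, the tracking error stays in a prescribed exponential envelope independent of the plant, and the gains stay bounded. For references of the same regularity, the input converges exponentially in mean to the ideal one. Noise is tolerated up to a plant-dependent multiple of the prescribed accuracy. If $p$ is known, the number of updates is optimal up to one logarithm among event-triggered laws with bounded gains.

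## I. Introduction

Glushchenko, Petrov and Lastochkin [1] consider MRAC of a multivariable linear plant with an unknown control input matrix $B$. Their main theorem states that the tracking and parameter errors converge exponentially if the regressor is initially exciting (IE). As in [2], a known lower bound on a determinant protects their law from singularity. Three problems remain.

The first problem is excitation. IE is a property of closed-loop signals, so it cannot in general be checked beforehand. The later law [3] still assumes finite excitation. Wang, Baldi and van Waarde weaken this to data informativity, which they enforce by a designed input in discrete time [4] or assume of recorded data in continuous time [5]. The event-triggered identifier of Karafyllis, Kontorinaki and Krstic [6] gives regulation without excitation. It needs a known convex set of stabilizable plants, which rules out an unknown input sign for an unstable scalar plant.

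The second problem is parameter variation, which is left open in [1] and is not covered by [3]–[6]. Piecewise constant parameters are treated in [7], with new excitation required after every switch. Funnel control [8] and sliding modes with a monitoring function [9] avoid estimation, but do not treat a control direction that keeps reversing. The closest earlier work is that of Miller [10], see also [11]. His periodic controller probes the plant and tolerates rapid variation. It needs a known compact parameter set and gives a small, generally nonzero, tracking error. It also covers output feedback, which is not considered here.

The third problem is the price of accuracy. A time-varying plant has to be learned again and again. It therefore matters how often the controller must be updated and how much noise it can stand.

*The contribution* of this paper is a loop that addresses all three problems for matched plants under Assumptions 1–3 below.

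1. Without noise, it gives exponential tracking with bounded gains, although the parameters never settle. It uses no excitation condition, dither or known parameter bound (Theorem 1).
2. Accuracy $\varepsilon$ is reached under noise of order $\varepsilon$. If $p$ is known, this takes $O(\varepsilon^{-p/(p+1)}\log(2/\varepsilon))$ updates per unit time. The noise order is optimal, and so is the exponent for event-triggered laws with bounded gains (Theorem 3).
3. With another tuning, the state, gains and input stay bounded under bounded continuous noise of any unknown size (Theorem 2).
4. With one additional step, the gains become ideal in finite time in the setting of [1] (Corollary 1).

Several ingredients are known. Learning only when a goal inequality fails goes back to Yakubovich [12], and event-triggered least squares is used in [6]. Moving an estimate away from singularity by means of its covariance is due to Lozano and co-authors [13], [14]. Counting updates by determinant doubling is standard in online learning [15]. Raising a design constant when a performance test fails is the principle of switching control [16]. The new step is to cancel each learning error by a short pulse and to bound the number of errors on every time scale. This bound stops the design constant from growing.

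Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, $(x,u)$ is a stacked column, and logarithms are to base 2.

## II. Event-Triggered MRAC

### A. Parameterization

The plant and the reference model are

$$\dot x=A(t)x+B(t)u+d,\qquad y=x+w, \tag{1}$$

$$\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r. \tag{2}$$

Here $x\in R^n$, $u,r\in R^m$, $y$ is measured, $w$ is continuous, $d$ is measurable, and $r$ is bounded and measurable. The matrix $B_{ref}$ has full column rank, and $\|e^{A_{ref}t}\|\le ce^{-at}$ with $a>0$. Put $e_{ref}=x-x_{ref}$ and $N=n+m$.

**Assumption 1.** *There are an unknown $\kappa\ge1$ and an unknown $\theta(t)=[\theta_x(t)\ \ \Lambda(t)]\in R^{m\times N}$ such that, for all $t$,*

$$A=A_{ref}+B_{ref}\theta_x,\quad B=B_{ref}\Lambda,\quad \|\theta\|\le\kappa,\quad\|\Lambda^{-1}\|\le\kappa. \tag{3}$$

For a constant plant this is the matching assumption of [1].

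**Assumption 2.** *There are unknown $p\ge1$ and $V$ such that, for every integer $j\ge0$ and all $j\le s_0<\dots<s_l\le j+1$,*

$$\sum_i\|\theta(s_i)-\theta(s_{i-1})\|^p\le V^p. \tag{4}$$

The case $p=1$ contains Lipschitz drift of any speed, combined with a bounded number of arbitrary jumps per unit time. Larger $p$ admits Hölder drift of exponent $1/p$. Put $\alpha=p/(p+1)$.

The interval $(j,j+1]$ is called *window $j$*. The designer assigns to it any tolerance $\varepsilon_j\in(0,1]$, with $\varepsilon_{-1}=0$.

**Assumption 3.** *For some $\Gamma\ge0$ and all $j$, $|w|+|d|\le\Gamma\varepsilon_j$ on $[j,j+1]$.*

The setting of [1] is $V=\Gamma=0$. The ideal input and the control law are

$$u^*=K(t)(x,r),\qquad K=\Lambda^{-1}[-\theta_x\ \ I], \tag{5}$$

$$u=\hat K(t)\,(y,\,r+\rho). \tag{6}$$

The gain $\hat K$ is piecewise constant, and $\rho$ is defined below. Introduce the regressor $\varphi=(y,u)$ and the accumulated mismatch

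$$\mu(t)=B_{ref}^\dagger\Big(y(t)-y(0)-A_{ref}\int_0^ty\Big)-\int_0^tr, \tag{7}$$

which is computed without differentiation. By (1) and (3),

$$\mu(t)-\mu(s)=\int_s^t(\theta\varphi-r)+B_{ref}^\dagger\big(w(t)-w(s)\big)+\int_s^t\big(B_{ref}^\dagger(d-A_{ref}w)-\theta_xw\big).$$

Hence, for $s,t\in[j,j+1]$,

$$\Big|\mu(t)-\mu(s)-\int_s^t(\theta\varphi-r)\Big|\le c_1\Gamma\varepsilon_j,\qquad c_1=\kappa+\|B_{ref}^\dagger\|(3+\|A_{ref}\|). \tag{8}$$

### B. Events and compensation pulses

The loop keeps a nondecreasing integer $q$, called the *level*. Initially $q=1$ and $\|\hat K\|\le3$. The threshold in window $j$ is $\delta=D_q\varepsilon_j$, with one of two tunings:

$$\text{(H)}\ \ D_q=\frac{2^{-q}}{q(q+1)},\qquad\qquad \text{(S)}\ \ D_q=2^{q^2}.$$

Put $E_q=\sum_{i=1}^q2^iD_i$. Then $E_q\le1$ for (H) and $E_q\le2^{q+1}D_q$ for (S). In both cases

$$(1+E_q)/D_q\le4q^22^q. \tag{9}$$

Let $\sigma$ be the time of the last event, initially $0$, and put

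$$\eta(t)=\mu(t)-\mu(\sigma)-\int_\sigma^t\rho. \tag{10}$$

The next *event* is the first $t>\sigma$ at which $|\eta(t)|=\delta$ or $t$ is an integer. The level and threshold of an event are those in force just before it.

Let $\eta_k$ be the value of (10) at the event $t_k$, and let $h_k=\varepsilon_j$ if $t_k$ lies in window $j$. This error is cancelled by a pulse of length $h_k$:

$$\rho(t)=-\sum_{k:\ t_k\le t<t_k+h_k}\eta_k/h_k. \tag{11}$$

### C. Adjustment of the level

Choose a nondecreasing sequence $\alpha_q\in[1/2,1)$ with $\alpha_q\ge\alpha$ for all large $q$. The choice $\alpha_q=q/(q+1)$ needs no knowledge of the plant. If $p$ is known, take $\alpha_q\equiv\alpha$.

At an event $t$ in window $j$, consider the events of this window that have the current level $q$, including $t$ itself. The level is raised by one if either of the following holds:

- **(a)** at least $2^q$ of them lie in $(t-\varepsilon_j,t]$;
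- **(b)** their number is at least $2^q\varepsilon_j^{-\alpha_q}\log(2/\varepsilon_j)$.

The tracking envelope is

$$S(t)=\sum_{0\le j\le t}\varepsilon_je^{-a(t-j)}.$$

**Lemma 1.** *There is $c_0$, depending only on the reference model and $a$, with the following property. As long as finitely many events have occurred and the level is at most $q$,*

$$|\rho|\le2E_q,\qquad |e_{ref}(t)-e^{A_{ref}t}e_{ref}(0)|\le c_0(E_q+\Gamma)S(t). \tag{12}$$

*See Part A of the Appendix for the proof.*

Lemma 1 holds for any gains. The gain update has to keep the level bounded.

### D. Gain update without knowledge of B

An event $t$ with predecessor $\sigma$ supplies the datum

$$\psi=\frac5\delta\int_\sigma^t\varphi,\qquad z=\frac5\delta\Big(\eta(t)+\int_\sigma^t(r+\rho)\Big). \tag{13}$$

The *memory* is a pair $(W,Y)$. It is initially empty, which means that it holds no data and $W=0$, $Y=0$. A datum is added by

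$$W^+=\gamma W+\psi\psi^T,\qquad Y^+=\gamma Y+z\psi^T,\qquad\gamma=1-\tfrac1{2N}. \tag{14}$$

A memory defines the regularized least-squares estimate

$$P=(q^{-2}I+W)^{-1},\qquad\hat\theta=[\hat\theta_x\ \ \hat\Lambda]=YP. \tag{15}$$

The block $\hat\Lambda$ may be singular, so it is corrected. Let $J=[0\ \ I_m]\in R^{m\times N}$ and $H=(JPJ^T)^{1/2}$. By any fixed rule, take a polar decomposition $\hat\Lambda H^{-1}=UM$ with $U$ orthogonal and $M=M^T\succeq0$. The gain of the memory is

$$\bar K=\bar\Lambda^{-1}[-\bar\theta_x\ \ I],\qquad\text{where}\quad\bar\theta=[\bar\theta_x\ \ \bar\Lambda]=\hat\theta+UH^{-1}JP. \tag{16}$$

**Lemma 2.** *The matrix $\bar\Lambda$ is always invertible. Let $q\ge2\kappa$ and let $\theta_0$ be a value of $\theta(\cdot)$. If every datum in the memory satisfies $|z-\theta_0\psi|\le\nu:=1/(2\sqrt{2N})$, then*

$$\|(\bar\theta-\theta_0)P^{-1/2}\|\le2,\qquad\|\bar K\|\le3q^2. \tag{17}$$

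*See Part B of the Appendix for the proof.*

The datum of an event is *accepted* if all of the following hold:

- **(i)** the event time is not an integer, and the level is not raised at it;
- **(ii)** the memory is empty, or $\psi^TP\psi\ge4$ for the current $P$;
- **(iii)** the gain of $(W^+,Y^+)$ has norm at most $3q^2$.

On acceptance, the memory becomes $(W^+,Y^+)$ and $\hat K$ becomes its gain. Otherwise the memory is emptied and $\hat K$ is kept. Thus $\|\hat K\|\le3q^2$ at all times.

**Proposition 1.** *Let $q\ge2\kappa$ and $\Gamma\le c_2D_q$, where $c_2=\nu/(10c_1)$. Let $\mathcal I=(s,t]$ lie in one window, and let all events in $\mathcal I$ have level $q$. Suppose $|\varphi|\le\Phi$ a.e. on $\mathcal I$, and put $X=5\Phi|\mathcal I|/\delta$. Then the number of events in $\mathcal I$ is at most*

$$\big[2+(2VX/\nu)^\alpha\big]\big[2+N\log(1+2Nq^2X^2)\big]. \tag{18}$$

*See Part C of the Appendix for the proof.*

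Since $\alpha<1$, this number grows more slowly than $1/\delta$. So the total error that the pulses must cancel decreases with the threshold.

### E. Properties of the closed loop

Constants are called *admissible* if they depend only on the reference model, $a$, $(\alpha_q)$, $\kappa$, $p$, $V$, and a bound on $|x(0)|$, $|x_{ref}(0)|$ and $\sup|r|$. They do not depend on the tolerances, and the loop does not use them.

**Theorem 1.** *Use tuning (H). There are admissible constants $C$, $\Gamma_*>0$ and $\alpha_*\in[\alpha,1)$ such that Assumptions 1–3 with $\Gamma\le\Gamma_*$ imply the following.*

1. *The solution exists for all $t\ge0$, and*
$$|e_{ref}(t)-e^{A_{ref}t}e_{ref}(0)|\le2c_0S(t). \tag{19}$$
2. *$\|\hat K\|$, $|x|$ and $|u|$ never exceed $C$.*
3. *Window $j$ contains at most $C\varepsilon_j^{-\alpha_*}\log(2/\varepsilon_j)$ events.*
4. *If $r$ also satisfies (4), then, with $\tilde K=\hat K-K$,*
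$$\int_j^{j+1}\big(|u-u^*|+|\tilde K(x,r)|\big)dt\le C\big(\varepsilon_{j-1}+\varepsilon_j^{1-\alpha_*}\log(2/\varepsilon_j)\big). \tag{20}$$

*If $\alpha_q\equiv\alpha$, then $\alpha_*=\alpha$.*

For $\varepsilon_j=\varepsilon e^{-\lambda j}$ with $\lambda>a$, (19) gives

$$|e_{ref}(t)|\le\Big(c|e_{ref}(0)|+\frac{2c_0\varepsilon}{1-e^{a-\lambda}}\Big)e^{-at}. \tag{21}$$

This bound is the same for all plants and references. The left side of (20) decays at every rate below $(1-\alpha_*)\lambda$, and $\lambda$ is free.

The second tuning gives up the plant-independent envelope and removes the restriction on $\Gamma$.

**Theorem 2.** *Use tuning (S), and let Assumptions 1–3 hold with any unknown $\Gamma$. Then the solution exists for all $t\ge0$, and*

$$|e_{ref}(t)-e^{A_{ref}t}e_{ref}(0)|\le C(1+\Gamma)\,8^{\sqrt{\log(1+\Gamma)}}\,S(t) \tag{22}$$

*with an admissible $C$. Statements 2–4 of Theorem 1 hold with constants that also depend on $\Gamma$.*

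With a constant tolerance, Theorem 2 covers all bounded $w$ and $d$.

To recover the parameter convergence of [1], put $\psi_0(t)=\int_0^t\varphi$ and $z_0(t)=\mu(t)+\int_0^tr$, and add one step. After the first integer event at which $G=\int_0^t\psi_0\psi_0^T$ is invertible, compute $\bar\theta=(\int_0^tz_0\psi_0^T)G^{-1}$. If its block $\bar\Lambda$ is invertible, set $\hat K=\bar\Lambda^{-1}[-\bar\theta_x\ \ I]$ and raise $q$, if necessary, so that $\|\hat K\|\le3q^2$.

**Corollary 1.** *Let $\Gamma=0$. With this step, Theorem 1 holds with $C$ and $\alpha_*$ also depending on the installed gain. If the plant is constant and $\int_0^T\varphi\varphi^T\succ0$ for some $T$, then $\hat K(t)=K$ for all $t\ge\lceil T\rceil$.*

*Theorems 1 and 2 and Corollary 1 are proved in Part D of the Appendix.*

The IE condition of [1] implies the rank condition of Corollary 1, since the DREM determinant vanishes identically when the components of the regressor are linearly dependent.

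**Remark 1.** *Under ideal gains $\dot e_{ref}=A_{ref}e_{ref}$, so the arbitrarily high rate stated in [1] can concern only the parameter error. If $(A_{ref},B_{ref})$ is controllable, as it is in [1], any rate $a$ is available in (21). It suffices to apply the loop to the model $(A_{ref}+B_{ref}F,B_{ref})$ with a suitable $F$ and the reference $r-Fx_{ref}$. This produces the same $x_{ref}$ and preserves Assumptions 1 and 2.*

**Remark 2.** *For time-varying plants with $n\ge2$, (20) cannot be strengthened to $\tilde K\to0$, whatever the excitation. Given a bounded Lipschitz trajectory $x$, add $v\,x(t)^T\Xi$ to $\theta_x(t)$, with $0\ne v\in R^m$ and $\Xi$ skew-symmetric. Assumptions 1 and 2 still hold, and no signal changes because $x^T\Xi x=0$. The ideal gain changes by $-\Lambda^{-1}v\,x^T\Xi$. Unless $x\to0$, this does not tend to zero for some $\Xi$.*

### F. Limits of performance

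A deterministic causal controller is called *event-triggered with gain bound $g$* if, between events, $u=k_xy+k_rr+f(t)$ with $\|k_x\|\le g$. The gains and the function $f$ are fixed at the last event. The controller may monitor $y$ continuously to choose the event times. The proposed loop belongs to this class.

**Theorem 3.** *Let $\dot x=\vartheta(t)x+u$ on $[0,1]$, with $A_{ref}=-1$, $B_{ref}=1$, $r\equiv1$ and $x(0)=x_{ref}(0)=1$. Let $0<\varepsilon\le1/5$. Suppose a deterministic causal controller ensures $|e_{ref}|\le\varepsilon$, when $w=0$, for all $\vartheta:[0,1]\to[0,1]$ satisfying (4) with $V=1$.*

1. *If it is event-triggered with gain bound $g$, then some such plant causes at least $(4e^g\varepsilon)^{-\alpha}-1$ events.*
2. *For any such controller, the bound $|e_{ref}|\le\varepsilon$ fails for some such plant and some continuous noise with $|w|\le15\varepsilon$.*

*See Part E of the Appendix for the proof.*

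The gain bound and $\Gamma_*$ in Theorem 1 do not depend on the tolerance. Its noise margin therefore has the optimal order. For known $p$, its event count is optimal up to the logarithm.

## III. Example

This example is analytical, and no simulation is reported. Take the reference model and setpoint of [1], and make the plant of [1] time-varying:

$$A_{ref}=\begin{bmatrix}0&1\\-8&-4\end{bmatrix},\quad B_{ref}=\begin{bmatrix}4&2\\0&2\end{bmatrix},\quad r=\begin{bmatrix}1\\e^{-0.01t}\end{bmatrix},$$

$$A(t)=\begin{bmatrix}1&1\\4&2\end{bmatrix}+I\sin\Omega t,\qquad B(t)=\begin{bmatrix}\cos\Omega t&-\sin\Omega t\\\sin\Omega t&\cos\Omega t\end{bmatrix}\begin{bmatrix}1&0\\0&(-1)^{\lfloor\Omega t\rfloor}\end{bmatrix}.$$

Here $\Omega>0$ is unknown and arbitrary. The control directions rotate, and $\det B$ changes sign infinitely often, so the results of [1], [3]–[7] do not apply. Since $B_{ref}$ is invertible and $B(t)$ is orthogonal, Assumption 1 holds. Assumption 2 holds with $p=1$ and $V=O(1+\Omega)$. The eigenvalues of $A_{ref}$ are $-2\pm2i$, so $a=2$.

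Let $w=d=0$, and use tuning (H) with $\alpha_q\equiv1/2$ and $\varepsilon_j=e^{-6j}$. By Theorem 1, $e_{ref}=O(e^{-2t})$ with a constant independent of $\Omega$. The gains are bounded, and the mean input error in window $j$ is $O((1+j)e^{-3j})$. A constant tolerance $\varepsilon$ gives an ultimate error $O(\varepsilon)$ with $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ events per unit time.

## IV. Conclusion

The proposed loop consists of the control law (6), the pulses (11), the level rule (a), (b) and the gain update (14)–(16). Under Assumptions 1 and 2 and without noise, it gives exponential tracking with bounded gains. It needs none of the excitation, constant parameters or determinant bound used in [1].

Exponential convergence has a price: the noise must decay with the tolerance, and the update rate may grow without bound. Theorem 3 shows that both costs are inherent in high accuracy for event-triggered laws with bounded gains. A positive floor on the tolerance avoids them. The constants obtained here are conservative, and some are exponential in $\kappa$. Removing the logarithm from the event count and treating output feedback remain open.

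## Appendix

### A. Proof of Lemma 1

Fix a window $j$ and a level $i$. Pulses of this window and level that are active at time $t$ started in $(t-\varepsilon_j,t]$. There are at most $2^i$ of them, because rule (a) raises the level no later than the $2^i$-th one. Each has height at most $D_i$ and $|\eta_k|\le D_i\varepsilon_j$.

Since $h_k\le1$, only pulses of windows $j-1$ and $j$ are active in window $j$. Hence $|\rho|\le2E_q$. Summing (10) over past events and using (11) gives

$$\mu(t)=\eta(t)+\sum_{t_k\le\sigma}\eta_k\max\{0,\,1-(t-t_k)/h_k\}.$$

So in window $j$

$$|\mu(t)|\le E_q(\varepsilon_{j-1}+2\varepsilon_j). \tag{A1}$$

Put $\mu_0=\mu-B_{ref}^\dagger w$ and $d_0=d-B_{ref}B_{ref}^\dagger(d-A_{ref}w)$. Then $\mu_0$ is absolutely continuous, and (1)–(3), (7) give

$$\dot e_{ref}=A_{ref}e_{ref}+B_{ref}\dot\mu_0+d_0.$$

Integration by parts yields

$$\begin{aligned}e_{ref}(t)-e^{A_{ref}t}e_{ref}(0)={}&B_{ref}\mu_0(t)-e^{A_{ref}t}B_{ref}\mu_0(0)\\&+\int_0^te^{A_{ref}(t-s)}(A_{ref}B_{ref}\mu_0+d_0)\,ds.\end{aligned}$$

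By (A1), $|\mu_0|+|d_0|\le c'(E_q+\Gamma)(\varepsilon_{j-1}+\varepsilon_j)$ on $[j,j+1]$, where $c'$ depends only on the reference model. For $t$ in window $j$,

$$\sum_{i=0}^je^{-a(t-i-1)}(\varepsilon_{i-1}+\varepsilon_i)\le2e^{2a}S(t).$$

Each of the three terms above is at most $E_q+\Gamma$ times this sum, up to a factor determined by the reference model. This proves (12). ∎

### B. Proof of Lemma 2

Since $P\succ0$, $H$ is invertible. By (16), $\bar\Lambda=\hat\Lambda+UH=U(M+I)H$, which is invertible. As $M\succeq0$,

$$|\bar\Lambda v|^2\ge|MHv|^2+|Hv|^2=|\hat\Lambda v|^2+|Hv|^2\quad\text{for all }v. \tag{B1}$$

Also $(\bar\theta-\hat\theta)P^{-1}(\bar\theta-\hat\theta)^T=UH^{-1}H^2H^{-1}U^T=I$, so

$$\|(\bar\theta-\hat\theta)P^{-1/2}\|=1. \tag{B2}$$

Number the data from the newest one, $i=0,1,\dots$. Let $\Psi$ and $Z$ have the columns $\gamma^{i/2}\psi_i$ and $\gamma^{i/2}(z_i-\theta_0\psi_i)$. Then $W=\Psi\Psi^T$ and $Y=\theta_0W+Z\Psi^T$. Therefore

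$$(\hat\theta-\theta_0)P^{-1/2}=Z\Psi^TP^{1/2}-q^{-2}\theta_0P^{1/2}.$$

Here $\|\Psi^TP^{1/2}\|\le1$ and $\|P^{1/2}\|\le q$. Since $\sum\gamma^i\le2N$, also $\|Z\|\le\nu\sqrt{2N}=1/2$. Thus

$$\|(\hat\theta-\theta_0)P^{-1/2}\|\le\tfrac12+\kappa/q\le1. \tag{B3}$$

Together with (B2), this is the first bound in (17).

Let $\Lambda_0=\theta_0J^T$. By (B3), $|(\Lambda_0-\hat\Lambda)v|\le|P^{1/2}J^Tv|=|Hv|$. With (B1),

$$|v|/\kappa\le|\Lambda_0v|\le|\hat\Lambda v|+|Hv|\le\sqrt2\,|\bar\Lambda v|.$$

Hence $\|\bar\Lambda^{-1}\|\le\sqrt2\kappa\le q$. The first bound in (17) gives $\|\bar\theta\|\le\kappa+2q$. So $\|\bar K\|\le q(1+\kappa+2q)\le3q^2$. ∎

### C. Proof of Proposition 1

Split the events in $\mathcal I$ into *runs* by cutting after every event at which the memory is emptied.

*Length of a run.* Consider a run with $l\ge3$ events. Events $1,\dots,l-1$ are accepted. Events $2,\dots,l-1$ find the memory nonempty, so $\psi^TP\psi\ge4$ for them. Their integration intervals lie in $\mathcal I$, so $|\psi|\le X$.

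By (14), $(P^+)^{-1}\succeq\gamma(P^{-1}+\psi\psi^T)$. Since $\gamma^N\ge1/2$, each of these events gives

$$\det(P^+)^{-1}\ge\tfrac12(1+\psi^TP\psi)\det P^{-1}\ge2\det P^{-1}.$$

Let $P_i$ be the value of $P$ after event $i$. Since $P_1^{-1}\succeq q^{-2}I$,

$$P_{l-1}^{-1}\preceq P_1^{-1}+2NX^2I\preceq(1+2Nq^2X^2)P_1^{-1}.$$

Comparing determinants gives

$$l\le2+N\log(1+2Nq^2X^2), \tag{C1}$$

which also holds for $l\le2$.

*Number of runs.* Consider a run other than the first and the last. Let $T=[\sigma_0,\tau]\subset\mathcal I$ extend from the end of the preceding run to the end of this one. A later event of level $q$ occurs in the same window, so (i) holds at $\tau$. Consequently $|\eta(\tau)|=\delta$, and (ii) or (iii) fails at $\tau$.

Let $\omega_T=\sup_{s',s''\in T}\|\theta(s')-\theta(s'')\|$ and $X_T=5\Phi|T|/\delta$. We claim that

$$\omega_TX_T>\nu/2. \tag{C2}$$

Suppose not, and put $\theta_0=\theta(\sigma_0)$. By (8), (10) and (13), every datum of the run, including the last one, satisfies

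$$|z-\theta_0\psi|\le\omega_TX_T+5c_1\Gamma/D_q\le\nu.$$

Lemma 2, applied to $(W^+,Y^+)$, shows that (iii) holds at $\tau$.

If the memory is empty just before $\tau$, then (ii) holds too. Otherwise the gain in force is the gain of that memory, so (6) and (16) give $\bar\theta\varphi=r+\rho$ since the previous event. Then (13) and Lemma 2 give

$$5=\tfrac5\delta|\eta(\tau)|=|z-\bar\theta\psi|\le\nu+2|P^{1/2}\psi|.$$

As $\nu\le1$, this gives $\psi^TP\psi\ge4$, and (ii) holds again. This contradiction proves (C2).

The intervals $T$ have disjoint interiors, so $\sum\omega_T^p\le V^p$ and $\sum X_T\le X$. By Hölder's inequality,

$$\sum_T(\omega_TX_T)^\alpha\le\Big(\sum_T\omega_T^p\Big)^{1/(p+1)}\Big(\sum_TX_T\Big)^{\alpha}\le(VX)^\alpha.$$

By (C2), there are at most $2+(2VX/\nu)^\alpha$ runs. Multiplying by (C1) gives (18). ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

Between events, the closed loop is a linear differential equation with bounded measurable coefficients. The function $\eta$ is continuous and starts from zero, so each event is strictly later than its predecessor. The solution is thus constructed event by event. In Step 1, $C$ denotes admissible constants independent of $q$.

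*Step 1: a sufficiently high level is never left.* Let $q\ge2\kappa$ and $\Gamma\le c_2D_q$, so that $\Gamma\le E_q$. Consider an event $t$ of level $q$ in window $j$. Before $t$, Lemma 1 gives $|y|+|r+\rho|\le C(1+E_q)$. Since $\|\hat K\|\le3q^2$, one may take $\Phi=Cq^2(1+E_q)$.

Let $\mathcal I$ be an interval as in Proposition 1 that ends at $t$, and put $b=\max\{1,|\mathcal I|/\varepsilon_j\}$. By (9), $qX\le Cq^52^qb$. By (18), the number of events in $\mathcal I$ is at most

$$C_1q^62^{\alpha q}\,b^\alpha\log(2b) \tag{D1}$$

for an admissible $C_1$. Since $\alpha<1$, there is an admissible integer $q_1\ge2\kappa$ such that

$$C_1q^62^{\alpha q}<2^q\quad\text{and}\quad\alpha_q\ge\alpha\qquad\text{for all }q\ge q_1.$$

Let $q\ge q_1$. The events counted in (a) lie in such an interval with $b=1$, so there are fewer than $2^q$ of them. Those counted in (b) lie in such an interval with $b\le1/\varepsilon_j$, so there are fewer than $2^q\varepsilon_j^{-\alpha_q}\log(2/\varepsilon_j)$. Neither rule is activated.

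The level moves in unit steps. It therefore never exceeds any integer $q_*$ with

$$q_*\ge q_1,\qquad\Gamma\le c_2D_{q_*}. \tag{D2}$$

*Step 2: existence and bounds.* Fix such a $q_*$ and put $\alpha_*=\alpha_{q_*}$. From now on, $C$ may depend on $q_*$. By rule (b), window $j$ contains at most

$$\sum_{q\le q_*}\big(1+2^q\varepsilon_j^{-\alpha_q}\log(2/\varepsilon_j)\big)\le C\varepsilon_j^{-\alpha_*}\log(2/\varepsilon_j) \tag{D3}$$

events. So events do not accumulate, and the solution is global. Lemma 1 holds for all $t$ with $q=q_*$. Together with $\|\hat K\|\le3q_*^2$, it bounds $x$, $u$ and $\dot x$.

For tuning (H), take $q_*=q_1$ and $\Gamma_*=c_2D_{q_1}\le1$. Then $E_{q_*}+\Gamma\le2$, and statements 1–3 of Theorem 1 follow.

For tuning (S), put $\ell=\sqrt{\log\max\{1,\Gamma/c_2\}}$ and $q_*=\max\{q_1,\lceil\ell\rceil\}$. Then (D2) holds, and

$$E_{q_*}\le2^{q_*^2+q_*+1}\le2^{q_1^2+q_1+1}+2^{\ell^2+3\ell+3}.$$

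Since $\ell\le\sqrt{\log(1+\Gamma)}+\sqrt{\log(1/c_2)}$, (12) gives (22).

*Step 3: the input error.* Put $\zeta=\theta\varphi-r-\rho$. Divide window $j$ into cells by the events, the ends of the pulses, and a uniform grid with $\lceil\varepsilon_j^{-\alpha}\rceil$ steps. At most $2^{q_*+1}$ pulses come from the previous window. By (D3), there are at most $C\varepsilon_j^{-\alpha_*}\log(2/\varepsilon_j)$ cells, each of length at most $\varepsilon_j^\alpha$.

On a cell $T$, the increment of $\eta$ has norm at most $2\delta$. So (8) and (10) give $|\int_T\zeta|\le C\varepsilon_j$. Inside $T$, both $\hat K$ and $\rho$ are constant, $x$ is Lipschitz, and $|w|\le\Gamma\varepsilon_j$. Let $\chi_T$ be the sum of the oscillations of $\theta$ and $r$ on $T$. The oscillation of $\zeta$ inside $T$ is then at most $C(\chi_T+|T|+\varepsilon_j)$. Comparing $\zeta$ with its mean on $T$ gives

$$\int_T|\zeta|\le C\varepsilon_j+C|T|(\chi_T+|T|).$$

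Since $\sum|T|=1$, Jensen's inequality and (4) give

$$\sum_T|T|\chi_T\le\Big(\sum_T|T|\chi_T^p\Big)^{1/p}\le2V\varepsilon_j^{\alpha/p}=2V\varepsilon_j^{1-\alpha}.$$

Also $\sum|T|^2\le\varepsilon_j^\alpha\le\varepsilon_j^{1-\alpha}$. Hence

$$\int_j^{j+1}|\zeta|\le C\varepsilon_j^{1-\alpha_*}\log(2/\varepsilon_j).$$

Pulses from the previous window contribute at most $E_{q_*}\varepsilon_{j-1}$ to $\int_j^{j+1}|\rho|$. Each pulse of window $j$ contributes at most $E_{q_*}\varepsilon_j$, and (D3) bounds their number. Now (20) follows from

$$u-u^*=\Lambda^{-1}(\zeta+\rho-\theta_xw),\qquad\tilde K(x,r)=u-u^*-\hat K(w,\rho).$$

Theorems 1 and 2 are proved.

*Step 4: Corollary 1.* The additional step occurs at most once, at an integer time, when the memory is empty. It preserves $\|\hat K\|\le3q^2$, so Lemma 1 and Proposition 1 remain valid. For $\Gamma=0$, Step 1 applies to every $q\ge q_1$. Steps 2 and 3 therefore hold with $q_*$ equal to the larger of $q_1$ and the level after the additional step.

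Let the plant be constant and $\int_0^T\varphi\varphi^T\succ0$. If $v^T\psi_0\equiv0$ on $[0,T]$, then $v^T\varphi=0$ a.e. there, so $v=0$. Thus $G$ is invertible by time $\lceil T\rceil$. Since $z_0=\theta\psi_0$, the installed gain is $K$. Afterwards $\theta\varphi=r+\rho$, so $\eta\equiv0$. Only integer events remain, and they keep the gain. ∎

### E. Proof of Theorem 3

Here $x_{ref}\equiv1$, so every noise-free trajectory lies in $[1/2,3/2]$.

*Statement 1.* Let $l$ be the largest integer strictly below $(4e^g\varepsilon)^{-\alpha}$. There is nothing to prove if $l=0$. Otherwise split $(0,1]$ into $l$ equal cells and put $h=l^{-1/p}$. Any $\vartheta$ that equals $0$ or $h$ on each cell, with $\vartheta(0)=0$, satisfies (4) with $V=1$.

Suppose $\vartheta$ has been chosen up to the left end $s$ of a cell. Consider the two continuations $0$ and $h$ on this cell, each followed by zero, with trajectories $x^0$ and $x^h$. If neither causes an event in the cell, both use the same $k_x$, $k_r$ and $f$. Then $\Delta=x^h-x^0$ satisfies

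$$\dot\Delta=k_x\Delta+hx^h,\qquad\Delta(s)=0.$$

Hence $\Delta(s+1/l)\ge e^{-g}l^{-1-1/p}/2>2\varepsilon$. This is impossible, as both trajectories are within $\varepsilon$ of $1$. Choose a continuation that causes an event, and go to the next cell. The resulting plant causes at least $l\ge(4e^g\varepsilon)^{-\alpha}-1$ events.

*Statement 2.* Let $(x^0,u)$ be the closed-loop trajectory for $\vartheta=0$ and $w=0$. Apply the same $u$ to the plant $\vartheta\equiv h:=5\varepsilon$, and call the state $x^h$. Then $\Delta=x^h-x^0$ satisfies $\dot\Delta=h\Delta+hx^0$ with $\Delta(0)=0$. So on $[0,1]$

$$ht/2\le\Delta(t)\le\tfrac32(e^h-1)\le15\varepsilon.$$

With the noise $w=-\Delta$, the controller measures $x^0$ and therefore generates this same $u$. But then $x^h(1)-1\ge\tfrac52\varepsilon-\varepsilon>\varepsilon$. ∎
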